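\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{thmUpper}{Theorem \ref{thm:main}}
\newtheorem*{thmLower}{Theorem \ref{thm:lower}}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{cond}{Condition}

\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Noise}{\mathcal{N}}
\newcommand{\pimax}{\pi_{\max}}
\newcommand{\Sweep}{\textnormal{\textsc{PoissonSweep}}}
\newcommand{\PCB}{\textnormal{\textsc{ParallelCB}}}

\title{Optimal Contextual Bandits in Polylogarithmic Oracle Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

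\begin{abstract}
We study i.i.d.\ contextual bandits with $K$ actions, $T$ steps and an
arbitrary class of $N$ policies that is accessed through a cost-sensitive
classification oracle. The most efficient known algorithm with optimal regret
makes $\tilde O(\sqrt{KT/\ln N})$ oracle calls, one after another. We give an
algorithm with regret $O(\sqrt{KT\ln N})$ that makes $O(\sqrt{KT/\ln N})$
calls and groups them into only $O(\ln N\ln^3T)$ parallel batches over the
whole run. We also show that this number of batches is optimal up to powers of
$\ln T$ whenever $\ln N\le T^{1/10}$: a learner that makes polynomially many
calls in $o(\ln N/\ln^2T)$ batches has regret $\Omega(T^{2/3}/\ln N)$.
\end{abstract}

\section{INTRODUCTION}

A contextual bandit learner goes through $T$ steps of the following form:
\begin{enumerate}
\item A context $x$ arrives.
\item The learner picks one of $K$ actions.
\item It collects the reward of that action and sees no other reward.
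\end{enumerate}
We assume that contexts and reward vectors are drawn i.i.d.\ from an unknown
distribution. The learner is compared with the best member of a class $\Pi$ of
$N$ policies, and its shortfall is its \emph{regret}. No relation between the
rewards and $\Pi$ is assumed.

Useful classes are too large to list. \citet{Dudik} proved that listing is
unnecessary: regret of order $\sqrt{KT\ln(TN/\delta)}$ can be achieved, with
probability $1-\delta$, by polynomially many calls to a cost-sensitive
classification oracle for $\Pi$. One call stands for the training of one
classifier. Independent training jobs can run side by side, whereas a job
whose input depends on the output of another has to wait. So two quantities
describe the cost of such a reduction. One is the number of calls. The other
is the \emph{depth}, the number of successive batches of simultaneous calls.

We show that the depth can be lowered from about $\sqrt T$ to a power of
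$\ln T$, at no cost in regret or in the number of calls. We also determine how
the depth must grow with $N$.

\subsection{PREVIOUS WORK AND MOTIVATION}

EXP4 \citep{EXP4} and its high-probability version EXP4.P \citep{EXP4P} keep a
weight for each policy. The latter has regret $O(\sqrt{KT\ln(N/\delta)})$,
which, as is customary, we call the optimal rate. At the other extreme,
uniform exploration followed by a single oracle call gives regret of order
$T^{2/3}(K\ln N)^{1/3}$; see \citet{Epoch}.

The algorithm RandomizedUCB of \citet{Dudik} finds its exploration
distribution by the ellipsoid method. The closest work to ours is that of
\citet{Agarwal}, who replace the ellipsoid method by coordinate descent and
need $\tilde O(\sqrt{KT/\ln(N/\delta)})$ calls in total. Their calls can be
concentrated on $O(\log T)$ time steps, but within such a step every query is
built from the preceding answer. As far as we know, no bound on the depth
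better than their call count was available. Writing $d=\ln(N/\delta)$, the
guarantees compare as follows.
\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
 & regret & calls & depth\\
\hline
\citet{Dudik} & $O(\sqrt{KT(d+\ln T)})$ & $\mathrm{poly}(T,K,d)$ & $\mathrm{poly}(T,K,d)$\\
\citet{Agarwal} & $O(\sqrt{KT(d+\ln T)})$ & $\tilde O(\sqrt{KT/d})$ & $\tilde O(\sqrt{KT/d})$\\
Theorem~\ref{thm:main} & $O(\sqrt{KTd})$ & $O(\sqrt{KT/d})$ & $O(\ln N\ln^3T+\ln\frac1\delta)$\\
\hline
\end{tabular}
\end{center}

Recent work strengthens the reduction in other directions. \citet{Marinov}
obtains first-order regret bounds, and \citet{BH} obtain near-optimal regret
with adversarial losses. Their worst-case call counts are polynomial in $T$.
\citet{SX} need only $O(\log\log T)$ calls, but they use a regression oracle
and assume that its class contains the true mean reward.

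Depth has long been studied for other oracle problems
\citep{KUW,Nemirovski,BS}, and there are two reasons to doubt that it can be
small here.
\begin{enumerate}
\item The reductions above resemble boosting, where a large cut in the number
of rounds costs exponentially many calls to the weak learner
\citep{KL,LWY,CHL}.
\item Finding an exploration distribution is a covering problem. Parallel
algorithms for covering and submodular maximization \citep{BRS94,BRS19}
inspect all the candidate sets, which here would mean all $N$ policies. An
argmax oracle shows only the winner of each query, and many queries may have
the same winner.
\end{enumerate}

We borrow several ideas. Variance constraints that are looser for worse
policies, and the sparsification used to transfer them from a sample to the
population, are due to \citet{Dudik}. Epochs, a default policy, rescaling,
warm starts and a logarithmic potential are used as in \citet{Agarwal}.
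Training on many random samples at once and screening the results afterwards is
the pattern of the parallel boosting algorithms just cited. Exponential
perturbations of an optimizer go back to \citet{KV}. Perturbations placed on a
Poisson sample appear in \citet{HHSY} and, with scales that depend on the
context and action, in \citet{BH}. Our lower bound reveals one layer per batch,
in the manner of \citet{KUW} and \citet{Nemirovski}, and uses a variant of
reverse hypercontractivity \citep{Borell,MOS}.

\subsection{WHAT WE PROVE}

Throughout, $K,N,T\ge2$ and $\delta\in(0,1)$. We put
\[
d\doteq\ln(N/\delta),\qquad S\doteq\sqrt{KT/d},\qquad
L\doteq\ln N\,\ln^3T+\ln(1/\delta).
\]
Constants in $O(\cdot)$ are absolute. Section~\ref{sec:bandit} presents the
algorithm \PCB, whose parameter $m$ is the number of calls that may run at
once.

\begin{thmUpper}
For every distribution $D$, every class of at most $N$ policies and every
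integer $m\ge1$, the regret of \PCB\ is
\[
O\bigl(\sqrt{KT\ln(N/\delta)}\bigr)
\]
with probability at least $1-\delta$. Each batch has at most $m$ calls, and the
depth is $O(\min\{S,\ S/m+L\})$. For $m=\lceil S/L\rceil$, the depth is $O(L)$
and the total number of calls is $O(S)$.
\end{thmUpper}

Thus the bound on the depth falls in proportion to $1/m$ until it reaches $L$,
which does not depend on $K$. The main ingredient is the subroutine of
Section~\ref{sec:sweep}. All queries in a batch are built from the same state,
so they go out of date as earlier answers are used. With a suitable random
perturbation, the probability that this affects an answer is at most the
decrease of a potential function (Lemma~\ref{lem:stale}). The total decrease is
proportional to $\ln N$, up to powers of $\ln T$, so few batches can be wasted.

Section~\ref{sec:lower} shows that the factor $\ln N$ is needed by every
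algorithm.

\begin{thmLower}
There is an absolute constant $c_0>0$ with the following property. Let $K=2$
and $\ln N\le T^{1/3}$, and let $M,R\ge1$ be integers with
\[
R\le\frac{c_0\ln N}{\ln T\,\ln(MT)}.
\]
For every learner that makes at most $M$ calls in at most $R$ batches, there
are a class of at most $N$ policies and a distribution $D$ on which its
expected regret is at least $T^{2/3}/(5\ln N)$.
\end{thmLower}

To compare the theorems, take $K=2$, $\delta=1/T$ and
$\ln^3T\le\ln N\le T^{1/10}$, and allow polynomially many calls. The least
depth at which expected regret $\tilde O(\sqrt{T\ln N})$ is attainable then
lies between
\[
\Omega(\ln N/\ln^2T)\qquad\text{and}\qquad O(\ln N\ln^3T).
\]
Below this range, no learner improves on the one-call rate $T^{2/3}$ by more
than a power of $\ln N$. We do not close the remaining gap of $\ln^5T$, and we
have not tried to make the constants small.

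\section{SETTING AND DEFINITIONS}

\subsection{THE SETTING}

There is a context space $X$, a set $A$ of $K$ actions, and a distribution $D$
on $X\times[0,1]^A$ with marginal $D_X$. At step $t$, a fresh pair
$(x_t,\vec r_t)\sim D$ is drawn. The learner sees $x_t$, picks $a_t$, and
observes $r_t\doteq r_t(a_t)$. It knows $T$ and an upper bound $N$ on the size
of the nonempty class $\Pi\subseteq A^X$. Everything else that it learns about
$\Pi$ comes from the oracle of \citet{Dudik}.

\begin{Def}
A \emph{call} to the argmax oracle is a finite list of pairs
$(x_i,v_i)\in X\times\R^A$. The answer is a policy $\pi\in\Pi$ that maximizes
$\sum_iv_i(\pi(x_i))$, with ties resolved by a fixed ordering of policies. The
learner can evaluate a returned policy on any context.
\end{Def}

\begin{Def}
A \emph{batch} is a collection of calls that are all specified before any of
them is answered. The \emph{depth} of a learner is the total number of batches
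it submits in its $T$ steps. The timing and contents of a batch may depend on
everything observed earlier.
\end{Def}

As in the work on parallel boosting, depth counts only the use of the oracle.
The remaining computation of our algorithm is sequential, and we bound it in
Section~\ref{sec:count}.

\subsection{REWARDS AND REGRET}

For a map $\pi:X\to A$, let $\eta_D(\pi)\doteq\E[r(\pi(x))]$. Let $\pimax$
maximize $\eta_D$ over $\Pi$, and let
$\Delta_D(\pi)\doteq\eta_D(\pimax)-\eta_D(\pi)$. The regret is
$\sum_{t=1}^T(\eta_D(\pimax)-r_t)$.

\subsection{WEIGHTS, GAINS AND PRICES}

A \emph{weight vector} is a map $Q:\Pi\to[0,\infty)$, stored as the list of its
nonzero entries. It need not be normalized. Put
\[
\|Q\|\doteq\sum_\pi Q(\pi),\qquad
W_Q(x,a)\doteq\sum_{\pi:\,\pi(x)=a}Q(\pi).
\]
Given contexts $x_1,\dots,x_n$, the \emph{empirical gain} and the
\emph{expected gain} of a policy are
\[
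g_Q(\pi)\doteq\frac1n\sum_{i=1}^n\frac1{1+W_Q(x_i,\pi(x_i))},\qquad
G_Q(\pi)\doteq\E_{x\sim D_X}\left[\frac1{1+W_Q(x,\pi(x))}\right].
\]
Both lie in $(0,1]$. A large gain means that $Q$ puts little weight on the
actions of $\pi$, so that exploring with $Q$ gives a noisy estimate of
$\eta_D(\pi)$.

A \emph{price} is a positive function on $\Pi$ of the form
$c(\pi)=v_0-\sum_iv_i(\pi(x_i))$, with known $v_0\in\R$ and $v_i\in\R^A$. For
any function $c$ on $\Pi$ we write $c(Q)\doteq\sum_\pi Q(\pi)c(\pi)$.
Inequalities between functions on $\Pi$ are meant pointwise.

\section{PARALLEL COVERING}\label{sec:sweep}

Fix contexts $x_1,\dots,x_n$, an integer $J\ge1$, and a price $c$ with
$\min_\pi c(\pi)=2^{-J}$. The task in this section is to enlarge a weight
vector, at a small total price, until every policy has gain at most four times
its price.

We call the pairs $(i,a)$ \emph{cells}, and say that $\pi$ \emph{uses} the
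cells $(i,\pi(x_i))$. For $\lambda>0$, define a random function
$Y\sim\Noise(Q,\lambda)$ as follows. Each cell $(i,a)$ independently receives a
Poisson number of points with mean
\[
\frac{\lambda}{n\,(1+W_Q(x_i,a))}.
\]
Each point carries an independent exponential \emph{mark} with mean $1$. Then
$Y(\pi)$ is the sum of the marks in the cells used by $\pi$. The number of
these marks is Poisson with mean $\lambda g_Q(\pi)$, so
\begin{equation}\label{eq:mgf}
\E\exp(uY(\pi))=\exp\Bigl(\lambda g_Q(\pi)\frac{u}{1-u}\Bigr)
\qquad\text{for all }u<1.
\end{equation}
Up to an additive constant, each of $g_Q$, $Y$ and $c$ is a sum over the cells
that a policy uses. One oracle call therefore maximizes any linear combination
of them.

\begin{algorithm}[ht]
\caption{\Sweep$(x_1,\dots,x_n;\ c,J,Q,m)$}\label{alg:sweep}
Let $\theta\doteq1/(4J)$, $\ \Lambda\doteq2\ln(4N)+(\ln4)/\theta$, and
$\alpha_j\doteq1-2j\theta$.

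For each \emph{stage} $j=1,\dots,J$, set $s\doteq2^j\Lambda$ and
$\lambda\doteq s(\alpha_j+\theta)$, and repeat:
\begin{enumerate}
\item\label{step:test} With one call, find a maximizer $\pi^0$ of
$\alpha_jg_Q-c$. If the maximum is at most $2^{-j}$, end the stage.
\item\label{step:batch} Draw $Y^1,\dots,Y^m$ independently from
$\Noise(Q,\lambda)$. With one batch, find a maximizer $\pi^k$ of $Y^k-sc$ for
each $k=1,\dots,m$.
\item\label{step:screen} For $k=0,1,\dots,m$ in turn: if
$g_Q(\pi^k)\ge c(\pi^k)/2$ for the current $Q$, \emph{accept} $\pi^k$ by adding
$1$ to $Q(\pi^k)$.
\end{enumerate}
Return $Q$.
\end{algorithm}

The procedure is Algorithm~\ref{alg:sweep}. An \emph{iteration} is one
execution of Steps~\ref{step:batch} and~\ref{step:screen}, and
$\pi^1,\dots,\pi^m$ are its \emph{random candidates}. The policy $\pi^0$ has
$g_Q(\pi^0)>c(\pi^0)$, so every iteration accepts at least one policy.

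\subsection*{ALGORITHM ANALYSIS}

We first bound what is spent on accepted policies. This part of the analysis
holds for every outcome of the random draws.

\begin{lem}\label{lem:output}
Suppose the input $Q_{\rm in}$ satisfies $g_{Q_{\rm in}}\le\Gamma c$, where
$\Gamma\ge1$. (This always holds with $\Gamma=2^J$.) Then \Sweep\ halts, the
accepted policies have total price at most $6K\ln(6\Gamma)$, and the output
satisfies $g_Q\le4c$.
\end{lem}

\begin{proof}
Let $H(Q)\doteq\frac1n\sum_{i,a}\ln(1+W_Q(x_i,a))$. Since $\ln(1+u)\ge u\ln2$
on $[0,1]$, accepting $\pi$ increases $H$ by at least
$g_Q(\pi)\ln2\ge c(\pi)/3$. Let $P$ be the weight added up to some moment, and
let $y\doteq c(P)/K$. Jensen's inequality over the $nK$ cells gives
\begin{align*}
\frac{Ky}3\le H(Q_{\rm in}+P)-H(Q_{\rm in})
&=\frac1n\sum_{i,a}\ln\Bigl(1+\frac{W_P(x_i,a)}{1+W_{Q_{\rm in}}(x_i,a)}\Bigr)\\
&\le K\ln\Bigl(1+\frac1K\sum_\pi P(\pi)g_{Q_{\rm in}}(\pi)\Bigr)
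\le K\ln(1+\Gamma y).
\end{align*}
Also $\ln(1+\Gamma y)\le\ln(6\Gamma)+\ln(1+y/6)\le\ln(6\Gamma)+y/6$. Hence
$y\le6\ln(6\Gamma)$. Every iteration adds a price of at least $2^{-J}$, so the
procedure halts. When the last stage ends, $\alpha_J=1/2$ gives
$g_Q/2-c\le2^{-J}\le c$.
\end{proof}

Next we show that few iterations are wasted. Fix a stage $j$, with its values
of $s$ and $\lambda$, and define the potential
\[
\Phi(Q)\doteq\E_{Y\sim\Noise(Q,\lambda)}\Bigl[\max_{\pi\in\Pi}\,
\bigl(Y(\pi)-sc(\pi)\bigr)\Bigr].
\]
A random candidate is generated from the weights $Q$ at the start of its
iteration, but is judged against larger weights $Q'$. The following lemma
compares it with a candidate generated from $Q'$.

\begin{lem}\label{lem:stale}
If $Q\le Q'$, then $\Phi(Q')\le\Phi(Q)$. Moreover, $Y\sim\Noise(Q,\lambda)$ and
$Y'\sim\Noise(Q',\lambda)$ can be coupled so that
\[
\Pr\bigl[\text{some maximizer $\pi$ of $Y-sc$ has }Y(\pi)\ne Y'(\pi)\bigr]
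\le\Phi(Q)-\Phi(Q').
\]
\end{lem}

\begin{proof}
The Poisson means under $Q$ are at least those under $Q'$. So we may construct
$Y$ by adding independent \emph{extra} points to the points of $Y'$. Condition
on $Y'$ and on the number $l$ and the cells of the extra points. Their marks
$\xi_1,\dots,\xi_l$ remain independent exponentials. Insert the marks one at a
time, and let $Z_k$ be the largest score after $k$ insertions. Thus
$Z_0=\max(Y'-sc)$ and $Z_l=\max(Y-sc)$.

Just before insertion $k$, consider the policies that use the cell of that
point. Let $u_k\in[0,\infty]$ be the amount by which the best of them trails
$Z_{k-1}$, with $u_k=\infty$ if there are none. Then $u_k$ is independent of
$\xi_k$, and $Z_k-Z_{k-1}=(\xi_k-u_k)_+$. An exponential variable satisfies
$\E(\xi-u)_+=\exp(-u)=\Pr[\xi\ge u]$ for $u\ge0$. Therefore
\[
\sum_{k=1}^l\Pr[\xi_k\ge u_k]=\E[Z_l-Z_0].
\]
Suppose $\xi_k<u_k$ for all $k$. If a policy uses an extra point, and $k$ is
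the last one it uses, then its final score is at most
$Z_{k-1}-u_k+\xi_k<Z_l$. So no maximizer uses an extra point. Take a union
bound over $k$ and remove the conditioning.
\end{proof}

\begin{lem}\label{lem:accept}
Consider an iteration that starts with weights $Q$, and let $Q'$ be the weights
just before the random candidate $\pi^k$ is examined. Given the history before
the iteration and $Y^1,\dots,Y^{k-1}$, this candidate is accepted with
probability at least $\frac12-(\Phi(Q)-\Phi(Q'))$.
\end{lem}

\begin{proof}
The conditioning fixes $Q$, $\pi^0$ and $Q'$, and $Y\doteq Y^k$ still has law
$\Noise(Q,\lambda)$. Couple it with $Y'$ as in Lemma~\ref{lem:stale}, and put
$w\doteq2\ln(4N)$.

The stage did not end, so $s(\alpha_jg_Q(\pi^0)-c(\pi^0))>\Lambda$. Apply
\eqref{eq:mgf} with $u=-\theta$ and use $\lambda/(1+\theta)\ge s\alpha_j$ to
get
\[
\E\exp\bigl(-\theta(Y(\pi^0)-sc(\pi^0))\bigr)\le\exp(-\theta\Lambda).
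\]
By Markov's inequality,
\begin{equation}\label{eq:high}
\Pr\bigl[Y(\pi^0)-sc(\pi^0)\le w\bigr]\le\exp(\theta(w-\Lambda))=\tfrac14 .
\end{equation}

Now let $\pi$ be any policy that would be rejected, so that
$g_{Q'}(\pi)<c(\pi)/2$. Since $\lambda\le s$, \eqref{eq:mgf} with $u=1/2$ gives
$\E\exp((Y'(\pi)-sc(\pi))/2)\le1$. Hence
\begin{equation}\label{eq:low}
\Pr\bigl[\text{some such $\pi$ has }Y'(\pi)-sc(\pi)>w\bigr]
\le N\exp(-w/2)=\tfrac14 .
\end{equation}
Outside the events in \eqref{eq:high} and Lemma~\ref{lem:stale}, we have
$Y'(\pi^k)-sc(\pi^k)=Y(\pi^k)-sc(\pi^k)>w$. If the event in \eqref{eq:low} also
fails, then $\pi^k$ is accepted.
\end{proof}

The purpose of the stages is to keep the range of $\Phi$ small.

\begin{lem}\label{lem:range}
During one stage, $\Phi$ decreases by at most $46J\ln N$.
\end{lem}

\begin{proof}
At the start of stage $j$ we have $\alpha_{j-1}g_Q-c\le2^{1-j}$. For $j>1$ this
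is the test that ended the preceding stage, and for $j=1$ it follows from
$g_Q\le1$. Furthermore,
$\lambda=s(\alpha_{j-1}-\theta)\le s\alpha_{j-1}(1-\theta)$. By Jensen's
inequality and \eqref{eq:mgf} with $u=\theta$,
\[
\Phi(Q)\le\frac1\theta\ln\sum_\pi\E\exp\bigl(\theta(Y(\pi)-sc(\pi))\bigr)
\le\frac{\ln N}\theta+s2^{1-j}=4J\ln N+2\Lambda.
\]
At all times $\Phi\ge-s\min_\pi c(\pi)\ge-\Lambda$, because $Y\ge0$. Since
$N\ge2$, we have $\Lambda\le14J\ln N$, and so $4J\ln N+3\Lambda\le46J\ln N$.
\end{proof}

\begin{lem}\label{lem:iterations}
In a run of \Sweep, let $\Sigma$ be the sum, over all random candidates, of the
conditional acceptance probabilities in Lemma~\ref{lem:accept}. The number of
iterations is at most $2\Sigma/m+92J^2\ln N$.
\end{lem}

\begin{proof}
Suppose an iteration takes the weights from $Q$ to $Q^+$. Every intermediate
$Q'$ satisfies $\Phi(Q')\ge\Phi(Q^+)$, so the iteration contributes at least
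$m/2-m(\Phi(Q)-\Phi(Q^+))$ to $\Sigma$. Sum over iterations. The differences
telescope within each of the $J$ stages, and Lemma~\ref{lem:range} bounds each
of these $J$ sums.
\end{proof}

\section{THE BANDIT ALGORITHM}\label{sec:bandit}

\PCB\ (Algorithm~\ref{alg:pcb}) works in epochs, and halves its target accuracy
$\epsilon_e$ in each. The price of a policy is its estimated regret plus
$\epsilon_e$. A small total price makes exploration cheap. Gains that are
bounded by prices make the next estimates accurate for the good policies.

\begin{algorithm}[ht]
\caption{\PCB$(N,\delta,K,T,m)$}\label{alg:pcb}
Let $E$ be the least positive integer with $4^EKd\ge T$. Define
\[
\epsilon_e\doteq2^{-e},\qquad
\mu_e\doteq\frac{\epsilon_e}{108K},\qquad
\delta_e\doteq\frac{2^{e-E}\delta}{6},\qquad
n_e\doteq\left\lceil\frac{2000\ln(2N/\delta_e)}{\mu_e\epsilon_e}\right\rceil.
\]
Let $Q_0\doteq0$, and let $\pi_0$ be any constant map from $X$ to $A$.

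For each \emph{epoch} $e=1,2,\dots$, stopping as soon as $T$ steps have been
played:
\begin{enumerate}
\item For $n_e$ steps, respond to context $x$ with an action drawn from
\[
p_e(x,a)\doteq\mu_e\bigl(1+W_{Q_{e-1}}(x,a)\bigr)
+\bigl(1-\mu_eK-\mu_e\|Q_{e-1}\|\bigr)\,\I(\pi_{e-1}(x)=a).
\]
\item From the observations $(x_i,a_i,r_i)$ of this epoch, define
\[
\hat\eta_e(\pi)\doteq\frac1{n_e}\sum_{i=1}^{n_e}
\frac{r_i\,\I(\pi(x_i)=a_i)}{p_e(x_i,a_i)}.
\]
With one call, find a maximizer $\pi_e$ of $\hat\eta_e$. Let
$c_e(\pi)\doteq\epsilon_e+\hat\eta_e(\pi_e)-\hat\eta_e(\pi)$.
\item Let $Q_e\doteq\Sweep(x_1,\dots,x_{n_e};\ c_e,\ e,\ Q_{e-1}/6,\ m)$.
\end{enumerate}
\end{algorithm}

Note that $c_e$ is a price with minimum $2^{-e}$, as \Sweep\ requires. Since
$n_E\ge T$, the oracle is used only after epochs $e<E$. We add two safeguards.
If $\|Q_e\|>1/\mu_e$, or if another batch would exceed the bound
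\eqref{eq:depth} below, the algorithm stops using the oracle and plays a fixed
action from then on. The first safeguard ensures that $p_{e+1}$ is a
distribution, because $\mu_{e+1}\|Q_e\|\le1/2$ and $\mu_{e+1}K\le1/2$. The
second makes the bound on the depth hold in every run.

\begin{thm}\label{thm:main}
For every distribution $D$, every class of at most $N$ policies and every
integer $m\ge1$, the regret of \PCB\ is
\[
O\bigl(\sqrt{KT\ln(N/\delta)}\bigr)
\]
with probability at least $1-\delta$. Each batch has at most $m$ calls, and the
depth is $O(\min\{S,\ S/m+L\})$. For $m=\lceil S/L\rceil$, the depth is $O(L)$
and the total number of calls is $O(S)$.
\end{thm}

The rest of this section is the proof. If $E=1$, no call is made and the regret
is at most $T\le2\sqrt{KTd}$. So assume $E\ge2$. Then
\begin{equation}\label{eq:E}
2^E\le2\sqrt{T/(Kd)},\qquad K2^E\le2S,\qquad E=O(\ln T).
\end{equation}
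We analyze the algorithm without the second safeguard. We shall find an event
of probability at least $1-\delta$ on which the regret bound holds and neither
safeguard would act.

\subsection{EMPIRICAL ESTIMATES}

Let $\bar c_e(\pi)\doteq\epsilon_e+\Delta_D(\pi)$ be the population counterpart
of $c_e$. Clearly $\bar c_e\le\bar c_{e-1}\le2\bar c_e$. We maintain the
following invariant.

\begin{cond}\label{cond:inv}
Index $e$ is \emph{good} if
\[
G_{Q_e}\le25\,\bar c_e,\qquad \bar c_e(Q_e)\le216K,\qquad
\|Q_e\|\le1/\mu_e,\qquad \Delta_D(\pi_e)\le\epsilon_e .
\]
\end{cond}

Index $0$ is good, since $\epsilon_0=1$ and $Q_0=0$. In the next two lemmas,
epoch $e$ ends before step $T$, and $g$ refers to the contexts of that epoch.

\begin{lem}\label{lem:dev}
Fix a history before epoch $e$ for which index $e-1$ is good. With conditional
probability at least $1-3\delta_e$, all of the following hold on $\Pi$:
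\begin{enumerate}
\item[(a)] $|\hat\eta_e-\eta_D|\le\bar c_e/4$;
\item[(b)] $g_{Q_{e-1}}\le2G_{Q_{e-1}}+\epsilon_e$;
\item[(c)] $G_Q\le4g_Q+\epsilon_e$ for every weight vector $Q$ with
$\|Q\|\le1/\mu_e$.
\end{enumerate}
\end{lem}

Appendix~\ref{app:dev} proves this lemma.

\subsection{REGRET ANALYSIS}

\begin{lem}\label{lem:induction}
If index $e-1$ is good and (a)--(c) hold, then index $e$ is good, and \Sweep\
makes at most $54K2^e$ acceptances in epoch $e$.
\end{lem}

\begin{proof}
By (a), every $\pi\in\Pi$ has $\hat\eta_e(\pi)\le\eta_D(\pimax)+\epsilon_e/4$,
while $\hat\eta_e(\pimax)\ge\eta_D(\pimax)-\epsilon_e/4$. So
$|\hat\eta_e(\pi_e)-\eta_D(\pimax)|\le\epsilon_e/4$. Using (a) again,
\begin{equation}\label{eq:prices}
\tfrac12\bar c_e\le c_e\le\tfrac32\bar c_e .
\end{equation}
In particular, $\bar c_e(\pi_e)\le2c_e(\pi_e)=2\epsilon_e$, which says that
$\Delta_D(\pi_e)\le\epsilon_e$.

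The input $Q_{\rm in}=Q_{e-1}/6$ has
$c_e(Q_{\rm in})\le\frac14\bar c_{e-1}(Q_{e-1})\le54K$. By (b),
\[
g_{Q_{\rm in}}\le6g_{Q_{e-1}}\le6(50\,\bar c_{e-1}+\epsilon_e)
\le606\,\bar c_e\le1212\,c_e .
\]
By Lemma~\ref{lem:output}, the added price is at most $6K\ln7272\le54K$. Every
price is at least $\epsilon_e$, which gives the bound on acceptances. It also
follows that $c_e(Q_e)\le108K$. Hence $\bar c_e(Q_e)\le216K$ and
$\|Q_e\|\le108K/\epsilon_e=1/\mu_e$. Now (c) applies to $Q_e$, and together
with Lemma~\ref{lem:output} and \eqref{eq:prices} it yields
$G_{Q_e}\le16c_e+\epsilon_e\le25\,\bar c_e$.
\end{proof}

Let $\mathcal E$ be the event that (a)--(c) hold in every epoch that ends
before step $T$. By induction,
$\Pr[\mathcal E]\ge1-\sum_{e<E}3\delta_e\ge1-\delta/2$, and on $\mathcal E$ all
these indices are good.

The rule $p_e$ is a mixture. It gives weight $\mu_eK$ to a uniformly random
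action, weight $\mu_eQ_{e-1}(\pi)$ to each policy $\pi$, and the rest to
$\pi_{e-1}$. When index $e-1$ is good, the conditional expected regret of a
step in epoch $e$ is therefore at most
\[
\mu_eK+216K\mu_e+\epsilon_{e-1}\le5\epsilon_e .
\]
On $\mathcal E$, by \eqref{eq:E}, these conditional expectations sum to at most
\[
\sum_{e=1}^E5\epsilon_en_e
=O\Bigl(K\sum_{e=1}^E2^e(d+E-e)\Bigr)=O(Kd\,2^E)=O(\sqrt{KTd}).
\]
By Azuma's inequality, the regret exceeds the sum of the conditional
expectations by more than $\sqrt{2T\ln(4/\delta)}$ with probability at most
$\delta/4$.

\subsection{USE OF THE ORACLE}\label{sec:count}

On $\mathcal E$, Lemma~\ref{lem:induction} and \eqref{eq:E} bound the number of
acceptances in the whole run by $54K2^E\le108S$. The same bound holds for the
number of iterations.

For a second bound, list the random candidates of the whole run in the order in
which they are examined, and reveal each $Y^k$ only when its turn comes. Apply
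\eqref{eq:ville} of Appendix~\ref{app:conc} to their acceptance indicators.
Except with probability $\delta/4$, the sum of the conditional acceptance
probabilities is at most twice the number of acceptances plus
$2\ln(4/\delta)$. On $\mathcal E$, Lemma~\ref{lem:iterations}, summed over
epochs, then bounds the number of iterations by
$(432S+4\ln(4/\delta))/m+92E^3\ln N$.

An iteration accounts for two batches, including the test that precedes it.
Epoch $e$ has $e+1$ further calls: one to find $\pi_e$ and one to end each
stage. So the depth is at most
\begin{equation}\label{eq:depth}
E^2+2\min\Bigl\{108S,\ \frac{432S+4\ln(4/\delta)}m+92E^3\ln N\Bigr\}.
\end{equation}
By \eqref{eq:E}, this is $O(\min\{S,\ S/m+L\})$. The three exceptional
probabilities add up to $\delta$, and outside them neither safeguard acts.

Finally, let $m=\lceil S/L\rceil$. Then $S/m\le L$, so the depth is $O(L)$. The
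number of calls is at most $m$ times the depth. If $m=1$, this is $O(S)$.
Otherwise $m\le2S/L$, and it is $O(S+mL)=O(S)$. This completes the proof of
Theorem~\ref{thm:main}.\qed

\medskip
Each call involves at most $T$ contexts. If the table $W_Q(x_i,a)$ is kept up
to date, preparing a call and examining its answer take $O(KT)$ operations.
Here a policy evaluation, a Poisson draw and a gamma draw each count as one
operation. With $m=\lceil S/L\rceil$, the total work outside the oracle is thus
$O(KT(1+S))$.

\section{A LOWER BOUND ON DEPTH}\label{sec:lower}

In this section the learner may be randomized and computationally unbounded.
It knows $X$ and $D_X$, may submit calls of any length, and receives the full
table of each returned policy. Its limits on calls and batches apply whatever
answers it receives.

\begin{thm}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $K=2$
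and $\ln N\le T^{1/3}$, and let $M,R\ge1$ be integers with
\[
R\le\frac{c_0\ln N}{\ln T\,\ln(MT)}.
\]
For every learner that makes at most $M$ calls in at most $R$ batches, there
are a class of at most $N$ policies and a distribution $D$ on which its
expected regret is at least $T^{2/3}/(5\ln N)$.
\end{thm}

We build a random class with $R+1$ layers. Each layer wins against all deeper
layers as long as the learner has not seen it. The last layer consists of one
policy, which may or may not have a small advantage. A learner that has not
seen this policy can test for the advantage only by costly blind exploration.

\subsection{THE CONSTRUCTION}

Let $A=\{0,1\}$, and let $D_X$ be uniform on a set $X$ of size $8T^2$. Policies
are points of $\{0,1\}^X$, and $\dist$ denotes Hamming distance. The oracle
resolves ties lexicographically. Put
\[
\ell\doteq\ln N,\qquad\rho\doteq1/\ell,\qquad
h\doteq2\lceil\log_2(64MT)\rceil,\qquad b_j\doteq(R+1-j)h .
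\]
If $c_0$ is small enough, the hypothesis on $R$ implies
\begin{equation}\label{eq:params}
6b_1\le\ell,\qquad100(R+2)\le\ell,\qquad2(2|X|+2)^{b_1}\le N .
\end{equation}

Give each context an independent uniform \emph{label}
$z(x)\in\{0,1,\dots,R+1\}$. For $j=1,\dots,R+1$ and $i=1,\dots,2^{b_j}$, draw a
\emph{seed} $y_{j,i}\in\{0,1\}^X$. Given $z$, all coordinates of all seeds are
independent, and $y_{j,i}(x)=1$ with probability $\rho\,\I(z(x)=j)$. Define
\[
\Pi_j\doteq\bigl\{y\in\{0,1\}^X:\ i\cdot2^{\dist(y,\,y_{j,i})}\le2^{b_j}
\text{ for some }i\bigr\},\qquad
\Pi\doteq\bigcup_{j=1}^{R+1}\Pi_j .
\]
Thus a layer is a union of Hamming balls, with smaller radii around later
seeds. Since $|\Pi_j|\le2^{b_j}(|X|+1)^{b_j}$, \eqref{eq:params} gives
$|\Pi|\le N$. The last layer consists of the single policy
$\pi^*\doteq y_{R+1,1}$.

There are two reward models. In both, action $0$ pays $1/2$.
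\begin{itemize}
\item In the \emph{null} model, action $1$ pays $0$ if $z(x)=0$, and pays a
Bernoulli$(1/2)$ reward otherwise.
\item The \emph{alternative} model is the same, except that action $1$ pays a
Bernoulli$(1/2+\gamma)$ reward when $\pi^*(x)=1$. We choose $\gamma$ below.
\end{itemize}
In both models, $\pi^*$ takes a best action at every context.

\subsection{ONE LAYER PER BATCH}

The tool that lets us handle arbitrary queries is the following inequality,
proved in Appendix~\ref{app:rhc}.

\begin{lem}\label{lem:rhc}
Let $\zeta\in\{0,1\}^n$ have independent Bernoulli$(q)$ coordinates. Form $y$
by keeping each $1$ of $\zeta$ independently with probability $\rho\le1/6$, and
setting all other coordinates to $0$. Let $p\doteq1-3\rho$. If
$f:\{0,1\}^n\to(0,\infty)$ changes by a factor of at most $2$ when one
coordinate is flipped, then
\[
\E\left[\frac1{\E[f(y)\mid\zeta]}\right]\le\bigl(\E[f(y)^p]\bigr)^{-1/p}.
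\]
\end{lem}

Let $\mathcal F_j$ be the $\sigma$-field generated by the sets
$\{z=0\},\dots,\{z=j-1\}$ and the seeds of layers $1,\dots,j-1$. A call,
together with the rule for ties, defines a total order on $\{0,1\}^X$. Its
answer is the top element of $\Pi$.

\begin{lem}\label{lem:hide}
Let $1\le j\le R$. Condition on $\mathcal F_j$ and fix any total order on
$\{0,1\}^X$. With probability at least $1-1/(16MT)$, the top element of $\Pi$
belongs to $\Pi_1\cup\dots\cup\Pi_j$.
\end{lem}

\begin{proof}
Under the conditioning, the labels on the set $\{z\ge j\}$ are independent and
uniform on $\{j,\dots,R+1\}$. Consequently all seeds of layers $j,\dots,R+1$
have the same marginal law $\nu$. For $U\subseteq\{0,1\}^X$, let
\[
f_U(y)\doteq2^{-\dist(y,U)},\qquad\phi(U)\doteq\E_{y\sim\nu}f_U(y),
\]
with $f_\emptyset\doteq0$. A layer $\Pi_l$ with $l\ge j$ meets $U$ exactly when
one of the events $\{i\le2^{b_l}f_U(y_{l,i})\}$ occurs. Given $z$, the seeds of
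this layer are i.i.d. So these events are independent, and their probabilities
add up to $\E[\lfloor2^{b_l}f_U(y_{l,1})\rfloor\mid z]$. A union bound gives
\begin{equation}\label{eq:hit}
\Pr[\Pi_l\cap U\ne\emptyset]\le2^{b_l}\phi(U).
\end{equation}
For nonempty $U$, independence and the inequality $\exp(1-u)\le1/u$ give
\[
\Pr[\Pi_j\cap U=\emptyset\mid z]
\le\exp\bigl(1-2^{b_j}\E[f_U(y_{j,1})\mid z]\bigr)
\le\frac{2^{-b_j}}{\E[f_U(y_{j,1})\mid z]} .
\]
Apply Lemma~\ref{lem:rhc} on the coordinates in $\{z\ge j\}$, with
$\zeta(x)=\I(z(x)=j)$. Since $f_U^p\ge f_U$, we obtain
\begin{equation}\label{eq:miss}
\Pr[\Pi_j\cap U=\emptyset]\le2^{-b_j}\phi(U)^{-1/p}.
\end{equation}

Let $\tau\doteq2^{h/2-b_j}\le1$. Let $U$ be the shortest top segment of the
order with $\phi(U)\ge\tau$; it exists because $\phi(\{0,1\}^X)=1$. Let $U^-$
be $U$ without its lowest element, so that $\phi(U^-)<\tau$. By
\eqref{eq:hit}, the probability that some layer $l>j$ meets $U^-$ is at most
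$2\cdot2^{b_j-h}\tau=2\cdot2^{-h/2}$. By \eqref{eq:miss}, the probability that
$\Pi_j$ misses $U$ is at most
\[
2^{-b_j}\tau^{-1/p}=2^{-h/2}\,\tau^{1-1/p}
\le2^{-h/2}\,2^{6\rho b_j}\le2\cdot2^{-h/2}.
\]
Here we used $\tau\ge2^{-b_j}$, $1/p-1\le6\rho$ and \eqref{eq:params}. If
neither event occurs, some element of $\Pi_j$ is at least as high as every
element of the deeper layers. Finally, $4\cdot2^{-h/2}\le1/(16MT)$.
\end{proof}

\subsection{FROM DEPTH TO REGRET}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Probabilities and expectations include the random construction. Let
$V\doteq T^{2/3}/\ell$. It suffices to show that one of the two models has
expected regret at least $V/5$, since some fixed outcome of the construction
then has the same property. Assume that the expected regret in the null model
is at most $V$. Because $\ell\le T^{1/3}$, we have $V\ge\rho V\ge1$. Set
\[
k\doteq\lceil24\rho V\rceil\le25\,T^{2/3}/\ell^2,\qquad
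\gamma\doteq(32k)^{-1/2}.
\]
Let $n_0$ count the steps with $a_t=1$ and $z(x_t)=0$. Let $n_*$ count those
with $a_t=1$ and $\pi^*(x_t)=1$. The expected regret in the null model is
$\E[n_0]/2$, so $\E[n_0]\le2V$ in that model.

\emph{Step 1: restricting the oracle.} Consider a \emph{restricted run} in the
null model, in which batch $j$ is answered by maximizing over
$\Pi_1\cup\dots\cup\Pi_j$. Fix the contexts, the coins that generate rewards,
and the learner's coins. The calls in batch $j$ of the restricted run are then
$\mathcal F_j$-measurable, because null rewards depend on the construction only
through $\{z=0\}$. By Lemma~\ref{lem:hide} and a union bound over at most $M$
calls, the restricted run and the true null run differ with probability at
most $1/(16T)$. In particular, $\E[n_0]\le2V+1\le3V$ in the restricted run.

\emph{Step 2: exploration is blind.} In the restricted run, condition on the
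same contexts and coins, on the sets $\{z=1\},\dots,\{z=R\}$, and on the seeds
of layers $1,\dots,R$. For contexts $x$ outside these sets, the pairs
$(z(x),\pi^*(x))$ are independent, with $\Pr[z(x)=0]=1/2$ and
$\Pr[\pi^*(x)=1]=\rho/2$. The action $a_t$ is now a function of the labels of
$x_1,\dots,x_{t-1}$. If $x_t$ has not appeared before, $a_t$ is therefore
independent of the pair at $x_t$. So the expected contribution of first
appearances to $n_*$ is at most $\rho\,\E[n_0]\le3\rho V\le k/8$.

Some context is repeated with probability at most $T^2/(2|X|)=1/16$. By
Markov's inequality and Step~1, the true null run has
\[
\Pr[n_*\ge k]\le\tfrac18+\tfrac1{16}+\tfrac1{16}=\tfrac14 .
\]

\emph{Step 3: changing the model.} Let the rewards of the steps counted by
$n_*$ be read in order from an i.i.d.\ Bernoulli sequence. The event
$\{n_*\ge k\}$ is determined by the first $k-1$ terms of this sequence,
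together with independent randomness that has the same law in both models. The
relative entropy of Bernoulli$(1/2+\gamma)$ with respect to Bernoulli$(1/2)$ is
at most $4\gamma^2$. By Pinsker's inequality, the probabilities of the event in
the two models differ by at most $\gamma\sqrt{2k}=1/4$. Hence
$\Pr[n_*<k]\ge1/2$ in the alternative model.

\emph{Step 4: the missed reward.} Let $T_*$ count all the steps with
$\pi^*(x_t)=1$. Given distinct contexts, $T_*$ is binomial with parameters $T$
and $\kappa\doteq\rho/(R+2)$. By \eqref{eq:params},
\[
\kappa T\ge100\,T/\ell^2\ge\max\{100,4k\}.
\]
Chebyshev's inequality gives
$\Pr[T_*<\kappa T/2]\le\frac1{16}+\frac4{\kappa T}<\frac14$. Thus, in the
alternative model, the nonnegative variable $T_*-n_*$ is at least $\kappa T/4$
with probability at least $1/4$. Since $\pi^*$ takes a best action everywhere,
the expected regret in that model is at least
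\[
\gamma\,\E[T_*-n_*]\ge\frac{\gamma\kappa T}{16}
\ge\frac{\ell}{\sqrt{800}\,T^{1/3}}\cdot\frac{100\,T}{16\,\ell^2}
\ge\frac V5 .\qedhere
\]
\end{proof}

\appendix

\section{Concentration Inequalities}\label{app:conc}

Let $\bar\xi$ be the average of $n$ i.i.d.\ variables in $[0,b]$ with variance
at most $\sigma^2$. Bernstein's inequality states that, for $u>0$,
\begin{equation}\label{eq:bernstein}
\Pr\bigl[|\bar\xi-\E\bar\xi|>u\bigr]
\le2\exp\Bigl(-\frac{nu^2}{2\sigma^2+2bu/3}\Bigr).
\end{equation}
On $[0,1]$ we have $\exp(v)\le1+2v$ and $\exp(-v)\le1-v/2$. When $b=1$,
Markov's inequality applied to $\exp(\pm n\bar\xi)$ therefore gives
\begin{equation}\label{eq:chernoff}
\Pr[\bar\xi>2\E\bar\xi+u]\le\exp(-nu),\qquad
\Pr[\E\bar\xi>2\bar\xi+u]\le\exp(-nu/2).
\end{equation}
Now let $\xi_1,\xi_2,\dots$ be an adapted sequence in $\{0,1\}$, and let $q_k$
be the conditional mean of $\xi_k$ given the past. The same bound on $\exp(-v)$
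shows that $\exp\sum_{k\le n}(q_k/2-\xi_k)$ is a supermartingale. By Ville's
maximal inequality, with probability at least $1-\delta'$,
\begin{equation}\label{eq:ville}
\sum_{k\le n}q_k\le2\sum_{k\le n}\xi_k+2\ln(1/\delta')\qquad\text{for all }n.
\end{equation}

\section{Empirical Reward and Variance Bounds}\label{app:dev}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
Given the earlier history, the observations of epoch $e$ are i.i.d. We show
that each claim fails with probability at most $\delta_e$.

(a) Fix $\pi$. We have $p_e\ge\mu_e(1+W_{Q_{e-1}})$. So each term of
$\hat\eta_e(\pi)$ lies in $[0,1/\mu_e]$, has mean $\eta_D(\pi)$, and has second
moment at most $G_{Q_{e-1}}(\pi)/\mu_e\le50\,\bar c_e(\pi)/\mu_e$. By
\eqref{eq:bernstein} with $u=\bar c_e(\pi)/4$, the claim fails for $\pi$ with
probability at most
\[
2\exp\bigl(-n_e\mu_e\bar c_e(\pi)/2000\bigr)
\le2\exp(-n_e\mu_e\epsilon_e/2000)\le\delta_e/N .
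\]

(b) The vector $Q_{e-1}$ is fixed by the conditioning. By \eqref{eq:chernoff},
the failure probability is at most $N\exp(-n_e\epsilon_e)\le\delta_e$.

(c) We use the sparsification idea of \citet{Dudik}. Let $k\doteq1/\mu_e$,
which is an integer. There are at most $(N+1)^k$ integer weight vectors $P$
with $\|P\|\le k$. By \eqref{eq:chernoff}, all of them satisfy
\begin{equation}\label{eq:integer}
G_P\le2g_P+\epsilon_e ,
\end{equation}
except with probability
\[
N(N+1)^k\exp(-n_e\epsilon_e/2)
\le(2N)^{2k}\bigl(\delta_e/(2N)\bigr)^{1000k}\le\delta_e .
\]
Assume \eqref{eq:integer}, and let $Q$ be any weight vector with $\|Q\|\le k$.
Make $k$ independent draws. Each selects the policy $\pi$ with probability
$Q(\pi)/k$, and selects nothing with the remaining probability. Let $P$ count
the selections. For a pair $(x,a)$ with $w\doteq W_Q(x,a)$, the variable
$B\doteq W_P(x,a)$ is binomial with parameters $k$ and $w/k$. We claim that
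\[
\frac1{1+w}\le\E\frac1{1+B}\le\frac2{1+w}.
\]
The left inequality is Jensen's. The right one is clear for $w\le1$. For $w>1$
it follows from
\[
\E\frac1{1+B}=\frac{1-(1-w/k)^{k+1}}{(k+1)w/k}\le\frac1w .
\]
Averaging \eqref{eq:integer} over $P$ now gives
$G_Q\le\E\,G_P\le2\,\E\,g_P+\epsilon_e\le4g_Q+\epsilon_e$.
\end{proof}

\section{A Reverse Hypercontractive Inequality}\label{app:rhc}

\begin{proof}[Proof of Lemma~\ref{lem:rhc}]
The case $n=0$ is trivial. Let $n=1$, and rescale so that $f(0)=1$ and
$f(1)=1+u$, where $u\in[-1/2,1]$. Define
\[
\psi(u)\doteq\frac u{1+\rho u}-\frac{(1+u)^p-1}p .
\]
Then $\psi(0)=0$, and $\psi'(u)=(1+\rho u)^{-2}-(1+u)^{-3\rho}$ has the same
sign as $3\rho\ln(1+u)-2\ln(1+\rho u)$. For $u\in[0,1]$,
\[
3\rho\ln(1+u)\ge3\rho u\ln2\ge2\rho u\ge2\ln(1+\rho u).
\]
For $u\in[-1/2,0]$, concavity of the logarithm gives
\[
3\rho\ln(1+u)\le2\rho\ln(1+u)\le2\ln(1+\rho u).
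\]
So $\psi\ge0$ on $[-1/2,1]$. Put $v\doteq q\rho((1+u)^p-1)$, so that
$\E[f(y)^p]=1+v$. By $\psi\ge0$ and convexity of $v\mapsto(1+v)^{-1/p}$,
\[
\E\left[\frac1{\E[f(y)\mid\zeta]}\right]=1-\frac{q\rho u}{1+\rho u}
\le1-\frac vp\le(1+v)^{-1/p}.
\]

For $n>1$ we follow the usual tensorization argument, checking that the
restriction on $f$ is preserved. For a positive random variable $F$ and
$r\ne0$, write $\|F\|_r\doteq(\E F^r)^{1/r}$. The reverse Minkowski inequality
says that $\|F+F'\|_r\ge\|F\|_r+\|F'\|_r$ when $r<0$. Split $y=(y_1,y')$ and
$\zeta=(\zeta_1,\zeta')$. For $b\in\{0,1\}$, let
\[
w_b\doteq\Pr[y_1=b],\qquad F_b\doteq\E[f(b,y')\mid\zeta'].
\]
The ratio $F_1/F_0$ lies in $[1/2,2]$, so the case $n=1$ applies for each value
of $\zeta'$. Use this case, then reverse Minkowski, and then the induction
hypothesis for the functions $f(b,\cdot)$:
\[
\bigl\|\E[f(y)\mid\zeta]\bigr\|_{-1}^p
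\ge\Bigl\|\sum_bw_bF_b^p\Bigr\|_{-1/p}
\ge\sum_bw_b\|F_b\|_{-1}^p
\ge\sum_bw_b\,\E[f(b,y')^p]=\E[f(y)^p].
\]
Raising both ends to the power $-1/p$ gives the lemma.
\end{proof}

\end{document}
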